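# Depth and Sample Complexity in Orthogonal Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep networks have been observed to reach a lower test error from orthogonal initial weights than from Gaussian ones. Finite-width perturbation theory shows that the fluctuations of orthogonal networks saturate with depth, but this concerns the network before training. Here we prove a separation in test error after training. We study nonlinear multilayer perceptrons of width $n$ and depth $L$, tuned close to criticality. All layers are trained by gradient flow, in the lazy regime, on $N$ samples of a linear target in dimension $d\le n$. When $n$, $d$ and $N$ grow proportionally, the number of samples needed to learn is of order $d(1+vLd/n)$, where $v$ is the variance of the squared singular values of the initial weights. Orthogonal networks ($v=0$) thus learn from $O(d)$ samples at every depth. Gaussian networks ($v=1$) of width $d$ need $L$ times as many, whatever the training time, although they fit the data and have the same infinite-width tangent kernel. We also prove a separation for tanh networks exactly at criticality, and find in closed form the error caused by interpolating label noise.

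## 1 Introduction

The initialization of a neural network can affect both how fast it fits its training data and how well it predicts new data. Orthogonal weights have long been used to speed up training [1, 2], and for linear networks this benefit is a theorem [3]. Day, Kahn and Roberts [4] found experimentally that they also improve the test error of deep tanh networks. They attributed this to the small fluctuations of orthogonal networks at finite width.

The effect is invisible at infinite width, where the two initializations have the same neural tangent kernel (NTK) [5, 6]. Guillen and Gerken [7] therefore worked in the $1/\text{width}$ expansion [8]. They derived the recursions for the NTK statistics of orthogonal networks and showed that the solutions saturate with depth. These statistics describe the network at initialization. They leave open whether a Gaussian network, trained long enough to fit its data, ends up predicting just as well.

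We show that it can do much worse. Let $v$ be the variance of the squared singular values of a normalized weight matrix, so that $v=0$ for orthogonal and $v=1$ for Gaussian weights. Near criticality, the number of samples needed to learn a linear function of $d$ variables is, up to constants,

$$
N_*=d\left(1+v\,\frac{Ld}{n}\right).\tag{1}
$$

For example, take $d=n$ and $N=n\sqrt L$, and normalize the test error so that predicting zero has error one. The orthogonal network reaches error $O(L^{-1/4})$. The Gaussian network also reaches zero training loss, but its test error stays above $1-O(L^{-1/6})$ throughout training.

The mechanism is a competition between two parts of the NTK. The nonlinearity acts as a ridge penalty of order $L$, which is the same for all ensembles. The signal enters through a sum of $L$ matrices, one per layer. For orthogonal weights this sum is $L$ times the identity, and it keeps up with the penalty. For $v>0$ the sum has the same trace, but a typical eigenvalue stays bounded as $L$ grows.

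**Limitations.** The initial output is subtracted and the labels are multiplied by a small constant. This constant is independent of the width but may depend on the depth, so the results do not address feature learning. The bounds are uniform in the depth, but the width is sent to infinity first, so depth comparable to width is not covered. We assume Gaussian inputs, linear targets, odd activations, no biases, and one learning rate for all layers.

The main results are the following.

- We prove matching upper and lower bounds for the sample complexity (1). They hold for a general class of rotation-invariant ensembles, and the lower bound holds at every training time (Theorem 5.1).
- For tanh networks exactly at criticality, we bound the orthogonal test error uniformly in the depth. For $v>0$ and a fixed ratio $N/n$, the network learns nothing as $L\to\infty$ (Theorem 5.2).
- We compute the error caused by label noise to all orders in $NL/n$. In the limit considered it vanishes for orthogonal weights, and for Gaussian weights it rises to the full noise variance (Theorem 5.3).

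## 2 Related work

Hu, Xiao and Pennington [3] proved that orthogonal weights remove the dependence on depth of the width needed to train linear networks efficiently. For nonlinear networks, Pennington, Schoenholz and Ganguli [9] used the $S$-transform to show that the variance of the Jacobian spectrum contains a term $vL$. Orthogonal weights also reduce the variance of one-layer random features [10]. To our knowledge, no separation in sample complexity was known for deep nonlinear networks.

For Gaussian weights and one hidden layer, the test error of NTK regression at finite width was analyzed in Refs. [11, 12], where the nonlinearity was seen to induce a ridge penalty. Fan and Wang [13] showed that at any depth the NTK has the limiting spectrum of a sum of layer kernels plus a multiple of the identity. Deep random features, where only the last layer is trained, were treated in Refs. [14, 15, 16], using a linearization of the feature covariance. Our reduction in Section 4.1 builds on these ideas and uses the ridge regression theorem of Ref. [16]. We need it for non-Gaussian weights and all training times, so we prove the remaining steps. That Gaussian layers degrade deep *linear* random features was shown in Refs. [17, 18].

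The recursion in Section 4.2 is a matrix Kesten recursion [19]. Its fixed point is a critical free perpetuity, whose square-root tail was found by Belinschi, Kołodziejek and Szpojankowski [20]. Lemma 4.2 is a finite-depth version of that tail bound, with a direct proof. The parameter $NL/n$ also governs Bayesian deep linear networks [21] and products of Gaussian matrices [22].

## 3 Orthogonal and Gaussian networks

We use the architecture of Ref. [7], with $L\ge2$ weight matrices of size $n\times n$:

$$
z^{(1)}=W^{(1)}\sqrt{K^{(1)}/C_W}\;h_0,\qquad z^{(\ell+1)}=W^{(\ell+1)}\sigma(z^{(\ell)}),\qquad f_\theta(x)=z^{(L)}_1 .
$$

The input $x\sim\mathcal N(0,I_d)$ is padded with zeros to a vector in $\mathbb R^n$, and $h_0=\sqrt{n/d}\,x$. Thus $h_0$ has covariance $\Sigma=(n/d)\Pi$, where $\Pi$ projects onto the first $d$ coordinates. The constant $K^{(1)}>0$ sets the input scale. The activation $\sigma$ is odd, increasing, not linear, and $C^2$ with $\sigma'$ and $\sigma''$ bounded.

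The initial weights are $W^{(\ell)}=\sqrt{C_W}\,U_\ell$, where the $U_\ell$ are independent copies of a random matrix $U$. We assume that:

- $OUO'$ has the same law as $U$ for all fixed $O,O'\in\mathrm O(n)$;
- $\|U\|$ is bounded by a constant with probability tending to one, and $\frac1n\operatorname{tr}U^\top U=1+O_P(n^{-1/2})$;
- the spectral distribution of $U^\top U$ converges in probability to a deterministic law $\nu$ on an interval $[0,\Lambda]$.

The law $\nu$ has mean one, and $v$ denotes its variance. Haar orthogonal matrices have $v=0$. Matrices with i.i.d. $\mathcal N(0,1/n)$ entries have $v=1$ and $\Lambda=4$.

### 3.1 Training and test error

The training set consists of $N$ independent inputs $x_\alpha$ with labels $y_\alpha=\beta\cdot x_\alpha+\varepsilon_\alpha$. The vector $\beta$ is uniform on the unit sphere of $\mathbb R^d$. The noise is i.i.d., centered and bounded, with variance $\Delta\ge0$. All weights $\theta$ follow the gradient flow of

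$$
\frac1{2n}\sum_{\alpha=1}^N\big(f_\theta(x_\alpha)-f_{\theta(0)}(x_\alpha)-\eta y_\alpha\big)^2 ,
$$

where $\eta>0$ is the label scale of lazy training [23]. For $t\in[0,\infty]$, the prediction and the test error are

$$
\hat f_t=\frac{f_{\theta(t)}-f_{\theta(0)}}{\eta},\qquad \mathcal E(t)=\mathbb E_{\beta,\varepsilon,x}\big(\hat f_t(x)-\beta\cdot x\big)^2 .
$$

The error depends on the initial weights and the training inputs, and $\mathcal E(0)=1$.

We let $n\to\infty$ with $d/n\to\omega\in(0,1]$ and $N/n\to\gamma\in(0,\infty)$. Ratios such as $N/N_*$ stand for their limits. **All statements about $\mathcal E$ have the following meaning.** For every $\epsilon>0$ there is $\eta_0>0$, independent of $n$, such that for each fixed $\eta<\eta_0$ the statement holds up to an additive error $\epsilon$, simultaneously for all times mentioned, with probability tending to one.

### 3.2 The tangent kernel at finite width

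Write $\langle\cdot\rangle_K$ for the average over $\mathcal N(0,K)$, and let $K^{(\ell+1)}=C_W\langle\sigma^2\rangle_{K^{(\ell)}}$. We measure the nonlinearity of layer $\ell$ by the numbers $\xi_\ell$ and $\zeta_\ell$ in

$$
\mu_\ell=\langle\sigma'\rangle_{K^{(\ell)}},\qquad 1+\xi_\ell=\frac{\langle\sigma^2\rangle_{K^{(\ell)}}}{K^{(\ell)}\mu_\ell^2},\qquad 1+\zeta_\ell=\frac{\langle\sigma'^2\rangle_{K^{(\ell)}}}{\mu_\ell^2}.
$$

If $\sigma_k$ are the orthonormal Hermite coefficients of $\sigma$ at variance $K^{(\ell)}$, then $\xi_\ell=\sum_{k\ge3}\sigma_k^2/\sigma_1^2$ and $\zeta_\ell=\sum_{k\ge3}k\sigma_k^2/\sigma_1^2$. Hence $0<3\xi_\ell\le\zeta_\ell$. Define

$$
q_\ell=\prod_{j=1}^{\ell}(1+\xi_j),\qquad Z_\ell=\prod_{j=\ell}^{L-1}(1+\zeta_j),\qquad \rho=\sum_{\ell=1}^{L}q_{\ell-1}(Z_\ell-1)\ \ge\ \sum_{j=1}^{L-1}j\,\zeta_j .\tag{2}
$$

None of these quantities depends on the ensemble.

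It is convenient to normalize the layers. Put $c_\ell=(K^{(\ell)}/q_{\ell-1})^{1/2}$ and $\phi_\ell(u)=\sigma(c_\ell u)/(c_\ell\mu_\ell)$. Then $c_{\ell+1}=\sqrt{C_W}\mu_\ell c_\ell$. For arbitrary weights we therefore have $z^{(\ell)}=c_\ell u_\ell$, where

$$
u_\ell=U_\ell h_{\ell-1},\qquad h_\ell=\phi_\ell(u_\ell).
$$

The normalized activations satisfy

$$
\langle\phi_\ell'\rangle_{q_{\ell-1}}=1,\qquad \langle\phi_\ell^2\rangle_{q_{\ell-1}}=q_\ell,\qquad \langle\phi_\ell'^2\rangle_{q_{\ell-1}}=1+\zeta_\ell .\tag{3}
$$

After rescaling $t$ and $\eta$ by constants, we may take $\theta=(U_1,\dots,U_L)$ and $f=(u_L)_1$.

The backward vectors $b_\ell=\partial f/\partial u_\ell$ are given by $b_L=e_1$, $g_\ell=U_{\ell+1}^\top b_{\ell+1}$ and $b_\ell=\phi_\ell'(u_\ell)\odot g_\ell$. With tildes marking a second input, the NTK at initialization is

$$
\widehat\Theta(x,\tilde x)=\frac1n\nabla f(x)\cdot\nabla f(\tilde x)=\frac1n\sum_{\ell=1}^L(h_{\ell-1}\cdot\tilde h_{\ell-1})(b_\ell\cdot\tilde b_\ell).\tag{4}
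$$

## 4 Effective ridge regression

### 4.1 Reduction to the forward features

Stack the activations into $\psi=(h_0,\dots,h_{L-1})\in\mathbb R^{nL}$, and let $\Psi$ be the matrix with columns $\psi(x_\alpha)$. The target is $\beta\cdot x=w_*\cdot\psi$, with $w_*=(\sqrt{d/n}\,\beta,0,\dots,0)$.

Let $r_0=h_0$, and let $r_\ell=h_\ell-u_\ell$ be the nonlinear part of layer $\ell$. Write $U_{\ell:j}=U_\ell\cdots U_j$, with empty products equal to the identity. Then $\psi=\sum_{j=0}^{L-1}A_jr_j$, where $A_j$ is the block column whose $\ell$-th block is $U_{\ell:j+1}$ for $\ell\ge j$ and zero otherwise. We will see that the $r_j$ are asymptotically uncorrelated, which leads to the covariance

$$
\Omega=\sum_{j=0}^{L-1}A_jC_jA_j^\top,\qquad C_0=\Sigma,\qquad C_j=(q_j-q_{j-1})I\quad(j\ge1).\tag{5}
$$

Independent orthogonally invariant matrices are asymptotically free [24, 25]. In particular, $\frac1n\operatorname{tr}$ of any polynomial in $\Sigma$, the $U_\ell$ and their transposes converges in probability to a constant. We write $\overline{\operatorname{tr}}$ for such limits. For example, $\overline{\operatorname{tr}}\,\Omega=\sum_{\ell<L}q_\ell$. For positive semidefinite $X$, define

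$$
\mathcal D_X(s)=\overline{\operatorname{tr}}\;sX(1+sX)^{-1}.
$$

**Theorem 4.1.** *For small $\eta$, gradient flow converges to zero training loss with probability tending to one. Moreover, the following hold.*

*(a) Let $R_t(\lambda)=(1-e^{-t\lambda})/\lambda$ and $w_t=\frac1n\Psi\,R_t\big(\frac1n\Psi^\top\Psi+\rho\big)y$. For all $t\in[0,\infty]$,*

$$
\mathcal E(t)=\mathbb E_{\beta,\varepsilon}\,(w_t-w_*)^\top\Omega\,(w_t-w_*).
$$

*(b) Let $s_*>0$ solve $\gamma=\rho s_*+\mathcal D_\Omega(s_*)$. Then $\mathcal E(\infty)=\mathcal G\mathcal B+(\mathcal G-1)\Delta$, where*

$$
\mathcal G=\frac{\gamma}{\rho s_*+s_*\mathcal D_\Omega'(s_*)}\le\frac{\gamma}{\rho s_*},\qquad \mathcal B=\lim_{n\to\infty}\mathbb E_\beta\,w_*^\top\Omega(1+s_*\Omega)^{-2}w_* .\tag{6}
$$

*Proof.* See Appendix C. ∎

### 4.2 The layer-wise recursion

The ensemble enters only through $\Omega$. The part of $\Omega$ that carries the input is described by

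$$
M_L=A_0^\top A_0=\sum_{\ell=0}^{L-1}U_{\ell:1}^\top U_{\ell:1},\qquad M_{L+1}\overset{\text{law}}{=}1+U^\top M_LU,\qquad M_0=0,\tag{7}
$$

where $U$ is independent of $M_L$. Write $\mathcal D_L=\mathcal D_{M_L}$. For orthogonal weights $M_L=L\cdot I$.

To treat other ensembles we use the $S$-transform [26]. For a positive semidefinite $n\times n$ matrix $Y$, it is defined by $S_Y(-D)=(1-D)s/D$ when $D=\mathcal D_Y(s)$. It is analytic near zero, with $S_Y(0)=1/\overline{\operatorname{tr}}\,Y$, and it is multiplicative for free matrices. Thus, if $X$ and $Y$ are asymptotically free and $D$ is in the range of $\mathcal D_Y$,

$$
\mathcal D_X(s)=D\quad\Longleftrightarrow\quad \mathcal D_{X^{1/2}YX^{1/2}}\big(s\,S_Y(-D)\big)=D .\tag{8}
$$

The range of $\mathcal D_{X^{1/2}YX^{1/2}}$ is contained in the ranges of both $\mathcal D_X$ and $\mathcal D_Y$. The transform of $\nu$ satisfies $S_\nu(-D)=1+vD+O(D^2)$. Consequently $P_{j\ell}=U_{\ell:j+1}^\top U_{\ell:j+1}$ has limiting spectral mean one and variance $v(\ell-j)$.

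**Lemma 4.2.** *If $v>0$, then $\mathcal D_L(s)\le\sqrt{6\Lambda s/v}$ for all $L$ and all $s>0$.*

*Proof.* Put $\bar v=v/\Lambda\le1$. Let $\lambda\sim\nu$ and $D=\mathbb E\frac{s\lambda}{1+s\lambda}$. Jensen's inequality gives $D\le\frac s{1+s}$. Using $\mathbb E\lambda=1$ and $\Lambda\ge1$,

$$
S_\nu(-D)-1=\frac sD\,\mathbb E\frac{1-\lambda}{1+s\lambda}=\frac{s^2}{D(1+s)}\,\mathbb E\frac{(1-\lambda)^2}{1+s\lambda}\ge\frac{sv}{1+s\Lambda}\ge\bar vD .\tag{9}
$$

We now use induction on $L$. The claim holds for $\mathcal D_1(s)=s/(1+s)$. Fix $s$ and put $k=\sqrt{6s/\bar v}$. We may assume $k\le1$, since $\mathcal D_{L+1}\le1$. Let $D=\mathcal D_{U^\top M_LU}(s)$. By (8), (9) and the induction hypothesis,

$$
D^2(1+\bar vD)\le k^2 .
$$

With $a=\bar vk\le1$ we have $k-s=k(1-a/6)$, and therefore

$$
(k-s)^2\big(1+\bar v(k-s)\big)\ge k^2(1-a/6)^3(1+a)\ge k^2(1-a/2)(1+a)\ge k^2 .
$$

It follows that $D\le k-s$. By (7), $\mathcal D_{L+1}(s)\le s+D\le k$. ∎

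In particular, the fraction of eigenvalues of $M_L$ above a level $\lambda$ is $O(\lambda^{-1/2})$ at every depth, although their mean is $L$.

### 4.3 Bounds on the test error

The next bounds hold for every admissible activation and every choice of $C_W$ and $K^{(1)}$.

**Theorem 4.3.** *(a) For all $t\in[0,\infty]$ we have $\mathcal E(t)\ge1-N/d$. If $v>0$, we also have*

$$
\mathcal E(t)\ge1-3\left(\frac{\Lambda\,Nn}{v\rho\,d^2}\right)^{1/3}.\tag{10}
$$

*(b) For every integer $1\le m\le L$,*

$$
\mathcal B\le\omega\left[v(m-1)\,q_{m-1}+(q_{m-1}-1)+\frac1{ms_*}\right].\tag{11}
$$

*Proof.* (a) The vector $w_t$ is linear in $y$, so noise only increases the error and we may take $\Delta=0$. Put $B=A_0\Sigma^{1/2}$. Then $\Omega\succeq BB^\top$ and $B^\top w_*=\beta$, so

$$
\mathcal E(t)\ge\mathbb E_\beta|\beta-B^\top w_t|^2 .
$$

The map $\beta\mapsto B^\top w_t$ is linear of rank at most $N$. This gives the first bound.

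For the second, note that $(\lambda-\rho)R_t(\lambda)^2\le(\lambda-\rho)/\lambda^2\le1/(4\rho)$ for $\lambda\ge\rho$. Hence, for all $t$,

$$
\mathbb E_\beta|w_t|^2\le\frac{\mathbb E_\beta|y|^2}{4\rho n}\longrightarrow\frac\gamma{4\rho}.
$$

For any $s>0$, minimizing over $w$ shows that

$$
|\beta-B^\top w|^2+|w|^2/s\ge\beta^\top(1+sB^\top B)^{-1}\beta .
$$

The average of the right side over $\beta$ tends to $1-\mathcal D_{B^\top B}(s)/\omega$.

Now $B^\top B=\Sigma^{1/2}M_L\Sigma^{1/2}$, and the law of $M_L$ is invariant under orthogonal conjugation. So $M_L$ is asymptotically free from $\Sigma$. Since $\overline{\operatorname{tr}}\,\Sigma=1$, the computation (9) gives $S_\Sigma\ge1$, and (8) gives $\mathcal D_{B^\top B}\le\mathcal D_L$. By Lemma 4.2,

$$
\mathcal E(t)\ge1-\frac{\sqrt{6\Lambda s/v}}{\omega}-\frac\gamma{4\rho s}.
$$

The minimum over $s$ of the sum of the two subtracted terms is $3\big(3\Lambda\gamma/(8v\rho\omega^2)\big)^{1/3}$. This proves (10).

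(b) We have

$$
w_*^\top\Omega(1+s_*\Omega)^{-2}w_*\le w_*^\top\Omega(1+s_*\Omega)^{-1}w_*=\min_w\Big\{(w-w_*)^\top\Omega(w-w_*)+\frac{|w|^2}{s_*}\Big\}.
$$

Choose the vector $w$ that spreads the target over the first $m$ layers. Its blocks are $\frac1m\sqrt{d/n}\,U_{\ell:1}\beta$ for $\ell<m$, and zero otherwise. Since $\frac dn\mathbb E\beta\beta^\top=\frac1n\Pi$, we get $\mathbb E_\beta|w|^2\to\omega/m$. Furthermore,

$$
A_j^\top(w-w_*)=\frac1m\sqrt{\frac dn}\times\begin{cases}\sum_{\ell<m}(P_{0\ell}-1)\beta,& j=0,\\[2pt] \sum_{j\le\ell<m}P_{j\ell}\,U_{j:1}\beta,& j\ge1.\end{cases}
$$

Freeness gives

$$
\overline{\operatorname{tr}}\;\Pi(P_{0\ell}-1)\Sigma(P_{0\ell}-1)=\omega v\ell,\qquad \overline{\operatorname{tr}}\;\Pi\,U_{j:1}^\top P_{j\ell}^2U_{j:1}=\omega\big(1+v(\ell-j)\big).
$$

Insert these into (5) and apply the Cauchy–Schwarz inequality to each sum over $\ell$. The term $j=0$ contributes at most $\omega v(m-1)$. The terms $1\le j<m$ contribute at most $\omega(1+v(m-1))(q_{m-1}-1)$ in total, and the others vanish. Adding $\omega/(ms_*)$ gives (11). ∎

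## 5 Applications

### 5.1 Sample complexity near criticality

We first consider networks in which a total nonlinearity of order one is spread evenly over the layers:

$$
\frac{\zeta_-}{L}\le\zeta_\ell\le\frac{\zeta_+}{L}\qquad(1\le\ell<L),\tag{12}
$$

with constants $\zeta_\pm>0$. This is the scaling used for dynamical isometry [9] and for shaped activations [27].

For tanh, Taylor expansion at variance $K$ gives

$$
\langle\sigma^2\rangle_K=K-2K^2+O(K^3),\qquad \zeta=2K^2+O(K^3).\tag{13}
$$

So (12) holds if $K^{(1)}=L^{-1/2}$ and $C_W=K^{(1)}/\langle\sigma^2\rangle_{K^{(1)}}=1+O(L^{-1/2})$. With this choice $K^{(\ell)}$ is constant in $\ell$, and the susceptibility $\chi_\perp=C_W\langle\sigma'^2\rangle_{K^{(\ell)}}$ is $1+O(1/L)$.

**Theorem 5.1.** *Assume (12), and let $N_*=d(1+vLd/n)$. There is a constant $C$, depending only on $\zeta_\pm$ and $\Lambda$, such that the following hold for all $L$, $\omega$ and $\gamma$.*

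*(a) For every noise level and all $t\in[0,\infty]$,*

$$
\mathcal E(t)\ge1-C\,(N/N_*)^{1/3}.
$$

*(b) If $\Delta=0$ and $N\ge N_*$, then*

$$
\mathcal E(\infty)\le C\,(N_*/N)^{1/2}.
$$

*Proof.* By (2) and (12),

$$
q_\ell,\,Z_\ell\le e^{\zeta_+},\qquad q_{m-1}-1\le C\,\frac{m-1}L,\qquad \frac{\zeta_-L}4\le\rho\le CL .
$$

(a) If $vL\omega\le1$, then $N_*\le2d$, and we use $\mathcal E(t)\ge1-N/d$. Otherwise $N_*\le2vLd^2/n$, and we use (10).

(b) Since $\mathcal D_\Omega(s)\le s\,\overline{\operatorname{tr}}\,\Omega$, the equation for $s_*$ gives $\gamma/s_*\le\rho+\sum_{\ell<L}q_\ell\le CL$. Hence $\mathcal G\le\gamma/(\rho s_*)\le C$. By (11),

$$
\mathcal E(\infty)\le C\omega\left[(1+vL)\frac{m-1}L+\frac L{\gamma m}\right].
$$

Choosing $m=\min\big(L,\lceil L/\sqrt{\gamma(1+vL)}\,\rceil\big)$ gives

$$
\mathcal E(\infty)\le C\left[\sqrt{\frac{\omega^2(1+vL)}\gamma}+\frac\omega\gamma\right].
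$$

Both $\omega^2(1+vL)/\gamma$ and $\omega/\gamma$ are at most $N_*/N\le1$, which proves the claim. ∎

The sample complexity is therefore bounded in the depth exactly when $v=0$, and in that case it has the optimal order $d$. A Gaussian network attains this order only if its width is at least of order $Ld$.

### 5.2 Saturation of the test error at criticality

We now turn to the setting of Refs. [4, 7], namely tanh with $C_W=1$ and an input scale that does not depend on the depth.

**Theorem 5.2.** *Let $\sigma=\tanh$, $C_W=1$ and $K^{(1)}\le1$.*

*(a) For Haar orthogonal weights, $\Delta=0$ and $N\ge2n$, we have at every depth*

$$
\mathcal E(\infty)\le C\,K^{(1)}\,\frac dn ,
$$

*with an absolute constant $C$.*

*(b) If $v>0$, then for all $t\in[0,\infty]$,*

$$
\mathcal E(t)\ge1-C'\left(\frac{Nn}{d^2\log L}\right)^{1/3},
$$

*where $C'$ depends only on $K^{(1)}$ and $\nu$.*

*Proof.* By (13), $K^{(\ell)}\sim1/(2\ell)$ and $\zeta_\ell\sim1/(2\ell^2)$. Thus $q_\ell$ increases to a finite limit $q_\infty$, and $\rho$ is of order $\log L$ by (2). Part (b) follows from (10).

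For (a), the function $K-\langle\tanh^2\rangle_K$ is positive for $K>0$. Together with (13), this gives $\zeta_\ell\le C(K^{(\ell)}-K^{(\ell+1)})$. Summing over $\ell$ yields $Z_1-1\le CK^{(1)}$.

From $\zeta_j\ge3\xi_j$ we get $Z_{\ell+1}-1\ge3(q_{L-1}/q_\ell-1)$ and $q_\ell Z_{\ell+1}\le Z_1$. Hence

$$
3\sum_{\ell<L}(q_{L-1}-q_\ell)\le\rho\le L(Z_1-1),\qquad q_{L-1}-1\le\tfrac13(Z_1-1).\tag{14}
$$

Write $\Omega=FF^\top$ with $F=(A_0C_0^{1/2},\dots,A_{L-1}C_{L-1}^{1/2})$, and let $F_\ell$ be the $\ell$-th block row of $F$. Since the weights are orthogonal,

$$
\big\|F_\ell-U_{L-1:\ell+1}^\top F_{L-1}\big\|_F^2=n(q_{L-1}-q_\ell).
$$

By (14), $F$ is therefore within squared Frobenius distance $n\rho/3$ of a matrix of rank at most $n$. So the eigenvalues of $\Omega$ beyond the largest $n$ sum to at most $n\rho/3$, and $\mathcal D_\Omega(s)\le1+\rho s/3$.

For $\gamma\ge2$, the equation for $s_*$ now gives $\rho s_*\ge\frac34(\gamma-1)\ge\frac38\gamma\ge\frac34$. Hence $\mathcal G\le\frac83$ and $1/s_*\le\frac43\rho$. Taking $m=L$ in (11) and using (14), we obtain $\mathcal E(\infty)\le5\omega(Z_1-1)$. ∎

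### 5.3 Label noise at large depth

By Theorem 4.1, interpolating noisy labels adds $(\mathcal G-1)\Delta$ to the test error. This coefficient distinguishes the ensembles even when the width is much larger than the sample size.

**Theorem 5.3.** *Let $\sigma=\tanh$ and $C_W=1$, and fix $K^{(1)}\le1$ and $\omega$. Let $L\to\infty$ with $\gamma L\to\tau\in(0,\infty)$. If $v=0$, then $\mathcal G\to1$. If $v>0$, then*

$$
\mathcal G-1\longrightarrow\frac{1+\vartheta\tan\vartheta-\vartheta\cot\vartheta}{1+\vartheta\tan\vartheta+\vartheta\cot\vartheta},\tag{15}
$$

*where $\vartheta\in(0,\pi/2)$ solves $2\vartheta\tan\vartheta=v\tau$.*

The right side of (15) equals $v\tau/3+O(\tau^2)$ for small $\tau$, and increases to one as $\tau\to\infty$. In the terminology of Ref. [28], orthogonal networks overfit the noise benignly in this limit, and Gaussian networks in a tempered way.

*Proof.* We first solve the recursion (7). Suppose $\mathcal D_\ell(s)=D$, with $s$ and $D$ small, and put $\bar s=sS_\nu(-D)$. By (7) and (8),

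$$
\mathcal D_{\ell+1}\Big(\frac{\bar s}{1-\bar s}\Big)=D+\bar s(1-D).
$$

In the variables $\hat s=L^2s$ and $\hat D=LD$, this is an Euler step of size $1/L$, with error $O(L^{-2})$ on bounded sets, for the system

$$
\dot{\hat s}=v\,\hat s\hat D,\qquad \dot{\hat D}=\hat s .
$$

Since $\mathcal D_0=0$, the initial conditions are $\hat D=0$ and any $\hat s>0$. The quantity $\hat s-v\hat D^2/2$ is conserved. For $v>0$, the solution starting at $\hat s=2\vartheta^2/v$ with $\vartheta<\pi/2$ reaches at time one the point

$$
\hat s=\frac{2\vartheta^2}{v\cos^2\vartheta},\qquad \hat D=\frac{2\vartheta\tan\vartheta}{v}.\tag{16}
$$

This defines a smooth increasing bijection $\hat D=\Phi(\hat s)$ of $(0,\infty)$. For $v=0$ we get $\Phi(\hat s)=\hat s$. The functions $L\mathcal D_L(\hat s/L^2)$ are $1$-Lipschitz because $\overline{\operatorname{tr}}\,M_L=L$. Convergence of the Euler scheme therefore shows that they tend to $\Phi$ pointwise.

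Next we show that

$$
\Phi_L(\hat s):=L\,\mathcal D_\Omega(\hat s/L^2)\longrightarrow\Phi(q_\infty\hat s).\tag{17}
$$

Fix $m$ and write $\Omega=FF^\top$ as above. Deleting the block columns $j>m$ of $F$ lowers $FF^\top$ by a positive semidefinite matrix with $\overline{\operatorname{tr}}$ at most $L(q_\infty-q_m)$. Then deleting the block rows $\ell<m$ lowers $F^\top F$ by a positive semidefinite matrix with $\overline{\operatorname{tr}}$ at most $mq_\infty$. Together these steps change $\Phi_L(\hat s)$ by at most $\hat s(q_\infty-q_m+mq_\infty/L)$.

What remains of $\Omega$ is $A_m\Omega_{mm}A_m^\top$, where the diagonal block $\Omega_{mm}$ has $\overline{\operatorname{tr}}\,\Omega_{mm}=q_m$. The matrix $A_m^\top A_m$ has the law of $M_{L-m}$ and is independent of $\Omega_{mm}$. Apply (8) with $D=O(1/L)$, so that $S_{\Omega_{mm}}(-D)\to1/q_m$. The truncated function then tends to $\Phi(q_m\hat s)$. Letting $m\to\infty$ proves (17).

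Finally, $\hat s_*=L^2s_*$ solves $\gamma L=\rho\hat s_*/L+\Phi_L(\hat s_*)$, and $\rho/L\to0$. So $q_\infty\hat s_*$ tends to the solution $\hat s$ of $\Phi(\hat s)=\tau$. The functions $\Phi_L$ are concave and their limit is smooth, so their derivatives converge locally uniformly. By (6),

$$
\mathcal G\longrightarrow\frac{\Phi(\hat s)}{\hat s\,\Phi'(\hat s)}=\frac{d\log\hat s}{d\log\hat D}.
$$

For $v=0$ this equals one. For $v>0$, (16) gives the value $2(1+\vartheta\tan\vartheta)/(1+\vartheta\tan\vartheta+\vartheta\cot\vartheta)$, which proves (15). ∎

## References

[1] A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. arXiv:1312.6120.

[2] L. Xiao, Y. Bahri, J. Sohl-Dickstein, S. Schoenholz, J. Pennington. Dynamical isometry and a mean field theory of CNNs. ICML 2018.

[3] W. Hu, L. Xiao, J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. arXiv:2001.05992.

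[4] H. Day, Y. Kahn, D. A. Roberts. Feature learning and generalization in deep networks with orthogonal weights. arXiv:2310.07765.

[5] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.

[6] W. Huang, W. Du, R. Y. D. Xu. On the neural tangent kernel of deep networks with orthogonal initialization. arXiv:2004.05867.

[7] M. Guillen, J. E. Gerken. Criticality and saturation in orthogonal neural networks. arXiv:2605.06563.

[8] D. A. Roberts, S. Yaida. *The Principles of Deep Learning Theory.* Cambridge University Press, 2022.

[9] J. Pennington, S. Schoenholz, S. Ganguli. The emergence of spectral universality in deep networks. arXiv:1802.09979.

[10] F. Yu, A. T. Suresh, K. Choromanski, D. Holtmann-Rice, S. Kumar. Orthogonal random features. NeurIPS 2016.

[11] B. Adlam, J. Pennington. The neural tangent kernel in high dimensions: triple descent and a multi-scale theory of generalization. arXiv:2008.06786.

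[12] A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. Ann. Statist. 50 (2022).

[13] Z. Fan, Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. arXiv:2005.11879.

[14] D. Schröder, H. Cui, D. Dmitriev, B. Loureiro. Deterministic equivalent and error universality of deep random features learning. ICML 2023.

[15] D. Bosch, A. Panahi, B. Hassibi. Precise asymptotic analysis of deep random feature models. COLT 2023.

[16] D. Schröder, D. Dmitriev, H. Cui, B. Loureiro. Asymptotics of learning with deep structured (random) features. ICML 2024, arXiv:2402.13999.

[17] J. Zavatone-Veth, W. Tong, C. Pehlevan. Contrasting random and learned features in deep Bayesian linear regression. Phys. Rev. E 105 (2022).

[18] A. Atanasov, J. Zavatone-Veth, C. Pehlevan. Scaling and renormalization in high-dimensional regression. arXiv:2405.00592.

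[19] T. Gautié, J.-P. Bouchaud, P. Le Doussal. Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential. J. Phys. A 54 (2021).

[20] S. Belinschi, B. Kołodziejek, K. Szpojankowski. Free perpetuities I: existence, subordination and tail asymptotics. arXiv:2503.10319.

[21] B. Hanin, A. Zlokapa. Bayesian interpolation with deep linear networks. PNAS 120 (2023).

[22] M. Li, J. de Dios Pont, M. Nica, D. M. Roy. Geometric Dyson Brownian motions and the free log-normal limit for a non-square Gaussian matrix product. arXiv:2606.30831.

[23] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.

[24] D. Voiculescu. Limit laws for random matrices and free products. Invent. Math. 104 (1991).

[25] B. Collins, P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. Commun. Math. Phys. 264 (2006).

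[26] H. Bercovici, D. Voiculescu. Free convolution of measures with unbounded support. Indiana Univ. Math. J. 42 (1993).

[27] J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765.

[28] N. Mallinar et al. Benign, tempered, or catastrophic: a taxonomy of overfitting. NeurIPS 2022.

[29] S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS 2022.

## A Two-input statistics

In the appendices, $c$ and $C$ denote positive constants that are independent of $n$, $\eta$ and $t$. They may depend on all other parameters, including the depth. We write "w.h.p." for "with probability tending to one".

Conditioning each $U_\ell$ on $\|U_\ell\|\le C$ preserves independence and invariance, and changes probabilities by $o(1)$. We therefore assume this bound. Then $|b_\ell|,|g_\ell|\le C$, and $h_\ell$ and $r_\ell$ are odd $C$-Lipschitz functions of $x$. By Gaussian concentration, they are centered sub-Gaussian vectors for fixed weights. Hence

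$$
\|\mathbb E_x\psi\psi^\top\|\le C,\qquad \|\Psi\|\le C\sqrt n\quad\text{w.h.p.}\tag{18}
$$

For the same reason, if $x$ and $\tilde x$ are independent, all moments of $n^{-1/2}h_\ell\cdot\tilde h_\ell$, $n^{-1/2}r_\ell\cdot\tilde r_\ell$, $|h_\ell|^2/n$ and $|r_\ell|^2/n$ are bounded.

**Lemma A.1.** *For independent inputs $x$ and $\tilde x$, the following hold in probability.*

*(a) The Gram matrix of $(h_\ell,\tilde h_\ell)$, divided by $n$, equals $q_\ell I_2+O_P(n^{-1/2})$.*

*(b) $|b_\ell|^2\to Z_\ell$ and $b_\ell\cdot\tilde b_\ell\to1$.*

*(c) $\frac1n\|\mathbb E_x\psi\psi^\top-\Omega\|_F^2\to0$.*

*Proof.* We first describe one layer. Let $H$ be an $n\times k$ matrix independent of $U$, with $k$ fixed, such that $H^\top H/n$ has a positive definite limit. Right invariance and Chebyshev's inequality give

$$
(UH)^\top UH/n=H^\top H/n+O_P(n^{-1/2}).
$$

By left invariance, the polar factor of $UH$ is a uniform $k$-frame, independent of $H$ and of $(UH)^\top UH$. On an enlarged probability space it is the polar factor of a standard Gaussian $n\times k$ matrix $\Gamma$, independent of the inputs and of everything constructed at earlier layers. Thus

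$$
UH=\Gamma\big[(H^\top H/n)^{1/2}+O_P(n^{-1/2})\big].\tag{19}
$$

(a) The case $\ell=0$ is clear. If the claim holds for $\ell-1$, then (19) gives

$$
(u_\ell,\tilde u_\ell)=(p,\tilde p)(I_2+E),\qquad E=O_P(n^{-1/2}),\tag{20}
$$

with independent $p,\tilde p\sim\mathcal N(0,q_{\ell-1}I_n)$. So $h_\ell$ and $\tilde h_\ell$ are within distance $O_P(1)$ of $\phi_\ell(p)$ and $\phi_\ell(\tilde p)$. The claim for $\ell$ follows from (3), the oddness of $\phi_\ell$ and the central limit theorem.

(b) The case $\ell=L$ is trivial. For $\ell<L$ we have $b_\ell=J^\top g_{L-1}$, where $J=\partial h_{L-1}/\partial u_\ell$ has bounded norm. The vector $g_{L-1}=U_L^\top e_1$ is rotation invariant and independent of $J$ and $\tilde J$, and its norm tends to one. For an independent standard Gaussian vector $a$, concentration of quadratic forms gives

$$
b_\ell\cdot\tilde b_\ell=\tfrac1n\operatorname{tr}(J\tilde J^\top)+o_P(1)=\tfrac1n(Ja)\cdot(\tilde Ja)+o_P(1).
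$$

The same holds with both inputs equal.

We have $Ja=a_{L-1}$, where $a_\ell=\phi_\ell'(u_\ell)\odot a$ and $a_j=\phi_j'(u_j)\odot U_ja_{j-1}$. We claim that the normalized Gram matrix of $(h_j,\tilde h_j,a_j,\tilde a_j)$ has a block-diagonal limit, with

$$
\frac{|a_j|^2}n,\ \frac{|\tilde a_j|^2}n\to\prod_{i=\ell}^j(1+\zeta_i),\qquad \frac{a_j\cdot\tilde a_j}n\to1 .
$$

For $j=\ell$ this follows from (20) and (3). If it holds for $j-1$, apply (19) with $k=4$. The empirical law of the rows of $(u_j,\tilde u_j,U_ja_{j-1},U_j\tilde a_{j-1})$ then converges, together with its second moments, to a centered Gaussian law. Under this law, the first two coordinates are independent of each other and of the last two. The claim for $j$ follows from (3), and $j=L-1$ gives (b).

(c) The function $r(u)=\phi_\ell(u)-u$ satisfies $\langle r\rangle=\langle r'\rangle=0$ and $\langle r^2\rangle=q_\ell-q_{\ell-1}$ at variance $q_{\ell-1}$. Insert (20) into $X_\ell=n^{-1/2}r_\ell\cdot\tilde r_\ell$ and expand in $E$.

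The first-order terms are entries of $\sqrt nE$ multiplied by the empirical means of $p_ir'(p_i)r(\tilde p_i)$ and $\tilde p_ir'(p_i)r(\tilde p_i)$, or of the same expressions with $p$ and $\tilde p$ exchanged. All these expressions have mean zero. The remainder is $O_P(\sqrt n\|E\|^2)$, because $r'$ and $r''$ are bounded. Hence

$$
X_\ell=n^{-1/2}\sum_{i=1}^nr(p_i)r(\tilde p_i)+o_P(1).
$$

The sums for different layers are independent of each other and of $X_0=n^{-1/2}h_0\cdot\tilde h_0$. All moments are bounded, so $\mathbb EX_jX_k\to0$ for $j\ne k$, and $\mathbb EX_j^2\to(q_j-q_{j-1})^2$ for $j\ge1$.

Put $C_{jk}=\mathbb E_x\,r_jr_k^\top$. Independence of $x$ and $\tilde x$ gives the identity

$$
\mathbb E_{x,\tilde x}\,X_jX_k=\tfrac1n\|C_{jk}\|_F^2 .
$$

Thus $\frac1n\mathbb E\|C_{jk}\|_F^2\to0$ for $j\ne k$. For $j\ge1$, (20) also gives $\frac1n\mathbb E\operatorname{tr}C_{jj}\to q_j-q_{j-1}$, and expanding the square shows that $\frac1n\mathbb E\|C_{jj}-C_j\|_F^2\to0$. Finally, $C_{00}=\Sigma$. Since $\mathbb E_x\psi\psi^\top=\sum_{j,k}A_jC_{jk}A_k^\top$ and $\|A_j\|\le C$, part (c) follows. ∎

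## B Gradient flow at proportional width

Let $\Theta$ be the $N\times N$ matrix of the kernel (4) on the training inputs.

**Lemma B.1.** *W.h.p., $\Theta\succeq cI$, and $\|g_\ell(x_\alpha)\|_4\le Cn^{-1/4}$ for all $\ell$ and $\alpha$.*

*Proof.* For the first claim we use one centered layer of the Jacobian, an idea from Ref. [29]. Put $\epsilon_n=n^{-1/2}\log n$. W.h.p. $\|g_{L-1}\|_\infty\le\epsilon_n$, and we condition on weights with this property. Then $b=b_{L-1}$ is an even, $C\epsilon_n$-Lipschitz function of $x$.

Let $\hat b$ be the projection of $b$ onto the orthogonal complement of $\mathbb E_xb$, so that $\hat b$ is centered. Put $V=n^{-1/2}h_{L-2}\otimes\hat b$. By (4), $\Theta$ dominates the Gram matrix of the vectors $V(x_\alpha)$.

The Gaussian Poincaré inequality gives $\|\operatorname{Cov}b\|\le C\epsilon_n^2$. By Lemma A.1(b),

$$
\mathbb E_x|\hat b|^2\ge\mathbb E_x|b|^2-\mathbb E_{x,\tilde x}\,b\cdot\tilde b-C\epsilon_n^2\longrightarrow\zeta_{L-1}.
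$$

By Lemma A.1(a) and Gaussian concentration of $|\hat b|$ and $|h_{L-2}|$, all diagonal entries of the Gram matrix exceed $\zeta_{L-1}/2$ w.h.p.

Let $T$ be the off-diagonal part of the Gram matrix, and let $Y=\mathbb E_xVV^\top$. The function $V$ is odd, hence centered. For any matrix $B$ with $\|B\|_F=1$, the Poincaré inequality gives

$$
\mathbb E_x(h_{L-2}^\top B\hat b)^2\le C\,\mathbb E_x\big(|B\hat b|^2+\epsilon_n^2|B^\top h_{L-2}|^2\big)\le C\epsilon_n^2 .
$$

Thus $\|Y\|\le C\epsilon_n^2/n$, while $\operatorname{tr}Y\le C$. The sub-Gaussian bounds for $h_{L-2}$ and $\hat b$ also give $\mathbb E(V\cdot\tilde V)^4\le C\epsilon_n^4/n^2$. Sorting the terms of $\operatorname{tr}T^4$ by their number of distinct indices,

$$
\mathbb E\operatorname{tr}T^4\le N^4\operatorname{tr}Y^4+2N^3\,\mathbb E(V^\top YV)^2+N^2\,\mathbb E(V\cdot\tilde V)^4\le C(n\epsilon_n^6+n\epsilon_n^4+\epsilon_n^4)\to0 .
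$$

So $\|T\|\to0$ in probability, which proves the first claim.

For the second claim, consider one input. Multiply $U_{\ell+1}$ on the right by a uniform orthogonal matrix fixing $h_\ell$. This preserves the law of the weights, and leaves the forward pass and $b_{\ell+1}$ unchanged. Hence the component of $g_\ell$ orthogonal to $h_\ell$ has a uniform direction in $h_\ell^\perp$. Its Euclidean norm is bounded, so its $4$-norm is at most $Cn^{-1/4}$ with probability $1-o(1/n)$.

The component of $g_\ell$ along $h_\ell$ is the inner product of $g_{L-1}$ with a bounded vector independent of $U_L$. Its size is therefore at most $\epsilon_n$ with probability $1-o(1/n)$. A union bound over the training set completes the proof. ∎

Let $k(x)=(\widehat\Theta(x,x_\alpha))_{\alpha\le N}$. The network linearized at its initial weights predicts $f^{\rm lin}_t(x)=k(x)^\top R_t(\Theta)y$.

**Lemma B.2.** *W.h.p. the following holds for all $\eta\le c$ and all values of $\beta$ and $\varepsilon$. Gradient flow converges to zero loss, and for all $t\in[0,\infty]$,*

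$$
\|f_t^{\rm lin}\|_{L^2(x)}\le C,\qquad \|\hat f_t-f^{\rm lin}_t\|_{L^2(x)}\le C\sqrt\eta .
$$

*Proof.* We work on the events of (18) and Lemma B.1, where $|y|\le C\sqrt n$. Consider a perturbation $\delta\theta$ of the initial weights with Euclidean norm $\delta\le1$, and put $m(x)=\sum_\ell|\delta U_\ell\,h_{\ell-1}(x)|$. Forward induction gives $|\delta u_\ell|+|\delta h_\ell|\le Cm$.

Since $\phi_\ell'$ is bounded and Lipschitz, the change in $\phi_\ell'(u_\ell)$ has $4$-norm at most $C|\delta u_\ell|^{1/2}$. Hölder's inequality and backward induction then give

$$
|\delta b_\ell|\le C\Big(\delta+m^{1/2}\max_j\|g_j\|_4\Big).\tag{21}
$$

On the training set, (18) gives $\sum_\alpha m(x_\alpha)^2\le Cn\delta^2$. By Lemma B.1, $|\delta b_\ell(x_\alpha)|\le C\sqrt\delta$ for every $\alpha$.

Let $\mathcal J$ be the matrix with rows $n^{-1/2}\nabla f(x_\alpha)$, so that $\mathcal J\mathcal J^\top=\Theta$ at initialization. Let $B_\ell$ and $H_\ell$ have columns $b_\ell(x_\alpha)$ and $h_\ell(x_\alpha)$. For $p\in\mathbb R^N$, the $\ell$-th block of $\mathcal J^\top p$ is $n^{-1/2}B_\ell\operatorname{diag}(p)H_{\ell-1}^\top$. Its Frobenius norm is at most

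$$
n^{-1/2}\,|p|\,\|H_{\ell-1}\|\,\max_\alpha|b_\ell(x_\alpha)| .
$$

Apply this estimate also to the perturbations, using $\|\delta H_\ell\|_F\le C\delta\sqrt n$. We obtain

$$
\|\mathcal J\|\le C,\qquad\|\delta\mathcal J\|\le C\sqrt\delta .\tag{22}
$$

The residual $e_\alpha=n^{-1/2}(f_\theta(x_\alpha)-f_{\theta(0)}(x_\alpha)-\eta y_\alpha)$ satisfies

$$
\dot\theta=-\mathcal J^\top e,\qquad \dot e=-\mathcal J\mathcal J^\top e,\qquad |e(0)|\le C\eta .
$$

By (22) and Lemma B.1, $\mathcal J\mathcal J^\top\succeq cI$ on a ball of constant radius around $\theta(0)$. While the flow is in this ball, $|e(t)|\le C\eta\exp(-ct)$, and hence $|\theta(t)-\theta(0)|\le C\eta$. For small $\eta$ the flow therefore never leaves the ball, and it converges to zero loss.

The linearized flow obeys the same equations with $\mathcal J$ frozen. Duhamel's formula and (22) give $|e-e^{\rm lin}|\le C\eta^{3/2}\,t\exp(-ct)$. Integrating the equation for $\theta$ gives $|\theta(t)-\theta^{\rm lin}(t)|\le C\eta^{3/2}$.

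It remains to consider a test input. Since the $h_\ell$ are sub-Gaussian, $\|m\|_{L^4(x)}\le C\delta$. We have $|\nabla f\cdot\delta\theta|\le Cm$. Integrating the gradient along the segment from $\theta$ to $\theta+\delta\theta$, and using (21) with $\|g_j\|_4\le C$, gives

$$
|f_{\theta+\delta\theta}-f_\theta-\nabla f\cdot\delta\theta|\le Cm\,(\delta+m^{1/2}).
$$

The $L^2(x)$ norms of these two expressions are at most $C\delta$ and $C\delta^{3/2}$, respectively. Apply the first bound to $\theta^{\rm lin}(t)-\theta(0)$ and to $\theta(t)-\theta^{\rm lin}(t)$, and the second to $\theta(t)-\theta(0)$. Dividing by $\eta$ proves the lemma. ∎

## C Proof of Theorem 4.1

By Lemma B.2 the flow converges, and it suffices to prove (a) and (b) for $f_t^{\rm lin}$, with errors tending to zero in probability.

(a) Put $\bar\Theta=\frac1n\Psi^\top\Psi+\rho$ and $\bar k=\frac1n\Psi^\top\psi$, so that $w_t\cdot\psi=\bar k^\top R_t(\bar\Theta)y$. By (4), Lemma A.1(a,b) and the moment bounds of Appendix A,

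$$
n\,\mathbb E\Big(\widehat\Theta(x,\tilde x)-\tfrac1n\psi\cdot\tilde\psi\Big)^2\to0,\qquad \mathbb E\Big(\widehat\Theta(x,x)-\tfrac1n|\psi|^2-\rho\Big)^2\to0 .
$$

Summing over entries gives $\|\Theta-\bar\Theta\|_F^2=o_P(n)$ and $\mathbb E_x|k-\bar k|^2=o_P(1)$.

W.h.p. both $\Theta$ and $\bar\Theta$ have spectrum in $[c,\infty)$. On this interval $R_t(\lambda)=\int_0^te^{-u\lambda}du$ is bounded and Lipschitz, uniformly in $t$. A Lipschitz function of symmetric matrices is Lipschitz in Frobenius norm, with the same constant. Moreover, (18) gives $\|\mathbb E_{\beta,\varepsilon}\,yy^\top\|\le C$ and $\|\mathbb E_x\bar k\bar k^\top\|\le C/n$. Therefore

$$
\sup_t\,\mathbb E_{\beta,\varepsilon,x}\big(f_t^{\rm lin}-w_t\cdot\psi\big)^2\le C\,\mathbb E_x|k-\bar k|^2+\frac Cn\|\Theta-\bar\Theta\|_F^2=o_P(1).
$$

Let $\Omega_n=\mathbb E_x\psi\psi^\top$. The test error of $w_t\cdot\psi$ is $\operatorname{tr}(\Omega_nY_t)$, where $Y_t=\mathbb E_{\beta,\varepsilon}(w_t-w_*)(w_t-w_*)^\top$. By (18), $\|Y_t\|\le C/n$, and so $\|Y_t\|_F\le Cn^{-1/2}$. Lemma A.1(c) now allows us to replace $\Omega_n$ by $\Omega$, uniformly in $t$. This proves (a).

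(b) The vector $w_\infty=(\Psi\Psi^\top+n\rho)^{-1}\Psi y$ is a ridge estimator. We use the following case of Theorem 3.1 of Ref. [16], under the hypotheses of its Remark 2.4, rewritten in our normalization.

> Let $x$ be standard Gaussian. Let $\psi$ be a deterministic centered feature map with covariance $\Omega_n$ and Lipschitz constant bounded in $n$. Suppose that all dimensions are proportional to $n$, that $\rho>0$ is fixed, and that $y=w_*\cdot\psi(x)+\varepsilon$ with $|w_*|$ bounded. Then the test error of $w_\infty$, averaged over the noise, is
>
> $$\mathcal G_n\,w_*^\top\Omega_n(1+s_n\Omega_n)^{-2}w_*+(\mathcal G_n-1)\Delta+o_P(1).$$
>
> Here $s_n$ and $\mathcal G_n$ are defined as in Theorem 4.1(b), with $\frac1n\operatorname{tr}s\Omega_n(1+s\Omega_n)^{-1}$ in place of $\mathcal D_\Omega(s)$.

We apply this conditionally on the weights and on $\beta$. On the event (18) the errors are bounded, so we may average over $\beta$.

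It remains to replace $\Omega_n$ by $\Omega$. The left side of the equation $\rho s+\frac1n\operatorname{tr}s\Omega_n(1+s\Omega_n)^{-1}=\gamma$ has derivative at least $\rho$ in $s$. By Lemma A.1(c) it converges pointwise to $\rho s+\mathcal D_\Omega(s)$, so $s_n\to s_*$. The remaining quantities are traces of Lipschitz functions of $\Omega_n$ against the matrices $I/n$ and $\mathbb E_\beta w_*w_*^\top$, which both have norm $1/n$. A last application of Lemma A.1(c) gives (6). ∎
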